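# The Value of Pipelining in Status Updating under Two-Way Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much pipelining can reduce the average age of information (AoI) when a controller at the sink requests updates from a remote sampler. Time is continuous, and a sample is taken exactly when a request arrives. Each link is a single non-preemptive server. The two sequences of service times are independent and i.i.d., with arbitrary distributions of finite second moment. We prove that the best stop-and-wait policy is always within a factor $7-4\sqrt2\approx1.343$ of optimal, even against policies with unlimited active requests, global state knowledge, and arbitrary buffer management. The constant is attained, and two active requests suffice to attain it. We then consider first-come first-served links and a controller with global state knowledge. In this setting, the relative AoI loss from allowing only $N$ active requests is $\Theta(N^{-2})$ in the worst case over the service time distributions.

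## I. Introduction

A remote monitor needs recent information about the process it tracks. The age of information (AoI), which is the time since the newest delivered sample was taken, is the standard measure of this freshness [1], [2]. When the monitor must ask for each sample, freshness depends on two delays: that of the request on the reverse link and that of the update on the forward link.

Moltafet, Leinonen, Codreanu, and Yates [3] introduced pipelining in this setting. They call a request *active* until the corresponding update is delivered. For geometric service times, they showed that two active requests can give a lower AoI than one. This raises two questions:

- How much can pipelining gain over stop-and-wait?
- How many active requests are needed to collect that gain?

The Markov decision processes of [3] treat one pair of geometric distributions and at most two active requests at a time. In this paper, we answer both questions in the worst case over service time distributions.

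### A. Contributions

We consider the continuous-time version of the system in [3], with independent i.i.d. service times of finite second moment and no preemption in service. Let $X$ and $Y$ denote the reverse and forward service times.

First, we derive a lower bound on the AoI that covers all causal policies, including those that discard, reorder, or retransmit packets (Theorem 1). Apart from the term $\mathbb E[Y]$, it depends only on the distribution of $\max(X,Y)$.

Second, we show that the best stop-and-wait policy is within a factor $7-4\sqrt2$ of this bound (Theorem 2). Thus pipelining, global state knowledge, and buffer management together reduce the AoI by at most a fraction $(10-4\sqrt2)/17\approx25.5\%$. For one pair of distributions, the Zero-Wait-2 policy of [3] achieves exactly this reduction.

Third, for first-come first-served (FCFS) links and global state knowledge, we show that the worst-case ratio between the optimal AoI with $N$ active requests and with unlimited requests is $1+\Theta(N^{-2})$ (Theorem 3). Hence $O(\epsilon^{-1/2})$ active requests give a $(1+\epsilon)$-optimal policy for all distributions, and this order is necessary.

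### B. Organization

Section II reviews related work, and Section III defines the model. Section IV compares stop-and-wait with all other policies. Section V treats $N$ active requests. Section VI gives numerical examples, and Section VII concludes. The longer proofs are in the Appendix.

## II. Related Work

With an instantaneous control channel, there is no reason to queue updates. Yates [4] and Sun et al. [5] showed that it is then optimal to wait after each delivery until the age reaches a threshold. Tsai and Wang [6] and Pan et al. [7] extended threshold optimality to random two-way delay within the class of stop-and-wait policies. Both works note that acting before the previous round trip ends may do better. From this literature we borrow the device of subtracting a trial value from the age, which turns the ratio objective into an additive cost. Lemma 2 below restates the known threshold result in our notation.

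Wang [8] went beyond stop-and-wait for a sender that receives queued acknowledgments, giving near-optimal schedulers and converse bounds for given distributions. In that model the sender can sample without a request, and no analogue of Theorem 2 holds (Remark 2). Guarantees of near-optimality are also known in other AoI models. Examples are the additive gaps of Bedewy et al. [9] for new-better-than-used service times and the 4-approximation of Banerjee and Ulukus [10] for an erasure channel with delayed feedback.

The closest works are [3] and [11]. For geometric service times, [3] computes optimal policies with one or two active requests and derives the AoI of three fixed policies. Yang, Moltafet, and Sadjadpour [11] remove the limit on active requests and let arriving packets replace waiting ones. They find further gains numerically, again for geometric service times. Neither work bounds the possible gain. Our lower bound covers both mechanisms for general distributions. To our knowledge, neither the sharp constant nor the worst-case dependence on $N$ was known.

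## III. System Model and AoI Definition

### A. System Model

Requests pass through a *controller server*, and updates pass through a *sampler server*. Their service times $X_1,X_2,\dots$ and $Y_0,Y_1,\dots$ are independent i.i.d. sequences of nonnegative variables with finite second moments. We write

$$x=\mathbb E[X]>0,\qquad y=\mathbb E[Y]>0,\qquad \sigma^2=\operatorname{Var}(X),\qquad v=\mathbb E[Y^2].$$

*1) Request messaging.* Update $0$ is generated at time $G_0=0$ and enters service at $B_0=0$. For $k\ge1$, request $k$ enters service at $S_k=G_{k-1}+Z_k$, where $Z_k\ge0$. It reaches the sampler at $G_k=S_k+X_k$, and update $k$ is generated at that moment. The interarrival time of the updates is $I_k=Z_k+X_k$.

*2) Status updating.* Under FCFS, update $k$ enters service at $B_k=\max(G_k,D_{k-1})$ and is delivered at $D_k=B_k+Y_k$. Its waiting time is $W_k=B_k-G_k$.

*3) Policies.* Policies are causal, may be randomized, and satisfy $\mathbb E[B_k^2]<\infty$ for all $k$. As in [3], the controller has global knowledge: it sees all past events on both links. It learns about a service time only by observing whether that service has ended. Simultaneous events are processed one at a time, and completions that are due precede each decision. With global knowledge, a request need not be created until it enters service.

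*4) System capacity.* The *$N$-Packet system* is FCFS and has at most $N$ active requests, that is, $S_k\ge D_{k-N}$ for $k\ge N$. Its set of policies is $\Pi_N$, and $\Pi_\infty$ denotes the FCFS policies with no limit.

The larger set $\Pi_{\mathrm M}$ of *managed* policies may also discard or reorder waiting packets, idle the sampler server, and retransmit stored updates. Samples are still taken only when requests arrive, and service is never preempted. For managed policies, we index only the requests that enter service, and $B_k,Y_k,D_k$ refer to the $k$th forward transmission.

### B. AoI Definition

The AoI $\delta(t)$ is $t$ minus the generation time of the newest delivered update. Following [5], the average AoI of a policy $\pi$ is

$$\Delta(\pi)=\limsup_{n\to\infty}\frac{\mathbb E\big[\int_{D_0}^{D_n}\delta(t)\,dt\big]}{\mathbb E[D_n-D_0]}.$$

For regenerative policies this is the usual time average. Let $\Delta_N$, $\Delta_\infty$, and $\Delta_{\mathrm M}$ be its infima over the corresponding sets. Then

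$$\Delta_{\mathrm M}\le\Delta_\infty\le\dots\le\Delta_2\le\Delta_1 .$$

We write $\lambda_N=\Delta_N-y$ for $1\le N\le\infty$.

It is convenient to measure age at the entrance of the sampler server. Define $\alpha(t)=t-G_k$ for $t\in[B_k,B_{k+1})$. For a trial value $\lambda$, put

$$F(t)=\frac{t^2}{2}-\lambda t,\qquad c_k=\int_{B_k}^{B_{k+1}}(\alpha(t)-\lambda)\,dt=F(B_{k+1}-G_k)-F(W_k).$$

**Lemma 1.** *For $\pi\in\Pi_\infty$,*

$$\Delta(\pi)=y+\lambda+\limsup_{n\to\infty}\frac{\mathbb E\big[\sum_{k<n}c_k\big]}{\mathbb E[B_n]}.\tag{1}$$

*For $\pi\in\Pi_{\mathrm M}$, (1) holds with "$\ge$" if $G_k$ is replaced, in the definitions of $\alpha$ and $W_k$, by the generation time $\hat G_k$ of the newest sample that exists when transmission $k$ starts.*

*Proof.* Let $J_k=B_{k+1}-G_k$. The integral of $t-G_k$ over $[D_k,D_{k+1})$ is

$$\tfrac12(J_k+Y_{k+1})^2-\tfrac12(W_k+Y_k)^2.$$

By causality, $Y_{k+1}$ is independent of $J_k$, and $Y_k$ is independent of $W_k$. The expectation is therefore $\frac12\mathbb E[J_k^2-W_k^2]+y\,\mathbb E[B_{k+1}-B_k]$. Sum over $k$ and use $\mathbb E[D_n-D_0]=\mathbb E[B_n]$. For managed policies, use $\delta(t)\ge t-\hat G_k$ on $[D_k,D_{k+1})$. ∎

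Since $\mathbb E[B_n]\ge ny$, a lower bound on $\mathbb E[\sum_{k<n}c_k]$ that is uniform in $n$ implies $\Delta(\pi)\ge y+\lambda$.

We will use two identities for FCFS systems. From $B_{k+1}-G_k=I_{k+1}+W_{k+1}$ and $F(s+t)=F(s)+F(t)+st$, we obtain

$$\sum_{k<n}c_k=\sum_{k=1}^n\big[F(I_k)+I_kW_k\big]+F(W_n)-F(W_0).\tag{2}$$

Since $X_k$ is independent of $Z_k$,

$$\mathbb E[F(I_k)\mid Z_k]=\tfrac12\big[(Z_k+x-\lambda)^2+\sigma^2-\lambda^2\big].\tag{3}$$

Finally, a *block* is a causal FCFS rule that stops at an update $\nu\ge1$ with $W_\nu=0$, before starting any later request. We require $\mathbb E[\nu]<\infty$ and $\mathbb E[B_\nu^2]<\infty$. A block returns the system to its initial state. By the renewal-reward theorem, repeating it gives the average AoI

$$y+\lambda+\mathbb E\Big[\sum_{k<\nu}c_k\Big]\Big/\mathbb E[B_\nu].\tag{4}$$

## IV. The Largest Gain over Stop-and-Wait

### A. A Lower Bound for All Policies

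Let $\lambda_0$ be the unique positive solution of

$$\mathbb E\big[\big((\max(X,Y)-\lambda_0)^+\big)^2\big]=\lambda_0^2.\tag{5}$$

This is the threshold equation of [4], [5] for a single server with service time $\max(X,Y)$.

**Theorem 1.** *Every managed policy satisfies $\Delta(\pi)\ge y+\lambda_0$.*

*Proof.* Fix $0<\lambda<\lambda_0$. By monotone convergence, there is $L>\lambda$ such that

$$\psi(t)=\tfrac12\big[\big((\min(t,L)-\lambda)^+\big)^2-\lambda^2\big]$$

satisfies $\mathbb E[\psi(\max(X,Y))]\ge0$. The function $\psi$ is nondecreasing, and $F(s)\ge\psi(t)$ whenever $s\ge t$.

Let $m(k)$ be the index of the newest sample when transmission $k$ starts. Call $k$ *new* if $k=0$ or $m(k)>m(k-1)$. With $W_k=B_k-\hat G_k$, define

$$\xi_k=\mathbf 1\{k\text{ is new},\ W_k\le\lambda\}\;\psi\big(\max(X_{m(k)+1},Y_k)\big).$$

When transmission $k$ starts, request $m(k)+1$ has not completed service. Given the history, its service time is distributed either as $X$ or as $X$ conditioned to exceed the service already received. In both cases it is stochastically at least $X$ and is independent of $Y_k$. Hence $\mathbb E[\xi_k]\ge0$.

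Let $k<k'$ be consecutive new indices. The cost accumulated between them is $F(B_{k'}-\hat G_k)-F(W_k)$. This cost is at least $\xi_k$:

- If $W_k>\lambda$, it is nonnegative, because $F$ increases on $[\lambda,\infty)$.
- If $W_k\le\lambda$, then $F(W_k)\le0$. Also $B_{k'}-\hat G_k\ge\max(X_{m(k)+1},Y_k)$, because both services lie within $[\hat G_k,B_{k'}]$.

The last stretch may be cut short at $B_n$, but its cost is at least $-\lambda^2/2\ge\xi_k-L^2/2$. Thus $\mathbb E[\sum_{k<n}c_k]\ge-L^2/2$ for all $n$. Apply Lemma 1 and let $\lambda\uparrow\lambda_0$. ∎

**Remark 1.** A slotted system is the special case in which all events occur at integer times. Its uncapped discrete AoI is the continuous AoI minus $1/2$ [3], so Theorem 1 applies with this shift. The ratios in Theorems 2 and 3 concern continuous time.

### B. 1-Packet System

After delivery $k-1$, the Wait-1 policy of [3] waits $(\beta-Y_{k-1})^+$ and then sends a request. The sink reads $Y_{k-1}$ from the time stamp, so this policy needs no global state knowledge. Define the strictly decreasing function

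$$\Psi(\lambda)=\sigma^2+\mathbb E\big[\big((Y+x-\lambda)^+\big)^2\big]-\lambda^2,\qquad\lambda\ge0.$$

**Lemma 2** (cf. [4]–[7]). *The value $\lambda_1$ is the root of $\Psi$. Wait-1 with $\beta=\lambda_1-x$ attains $\Delta_1$.*

*Proof.* In the 1-Packet system, $W_k=0$, $c_{k-1}=F(I_k)$, and $Z_k\ge Y_{k-1}$. By (3), $\mathbb E[c_{k-1}]\ge\Psi(\lambda)/2$, with equality for $Z_k=\max(Y_{k-1},\lambda-x)$. Apply (1) with $\lambda$ equal to the root. ∎

The next lemma compares the roots $\lambda_0$ and $\lambda_1$.

**Lemma 3.** $\;y+\lambda_1\le(7-4\sqrt2)(y+\lambda_0)$.

*Proof.* See Appendix A. ∎

**Theorem 2.** *For all service time distributions in Section III,*

$$\Delta_1\le(7-4\sqrt2)\,\Delta_{\mathrm M}.$$

*If $X=1$ and $Y$ is Bernoulli with mean $1/\sqrt2$, then equality holds and $\Delta_{\mathrm M}=\Delta_2$.*

*Proof.* The inequality follows from Theorem 1 and Lemma 3.

In the example, $\max(X,Y)=1$, so $\lambda_0=1/2$. The schedule $S_k=k-1$ has at most two active requests and never queues an update. It is the schedule produced by Zero-Wait-2, which always keeps two requests active. Its AoI is $y+1/2$, so by Theorem 1,

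$$\Delta_{\mathrm M}=\Delta_2=(\sqrt2+1)/2.$$

For $\lambda\le1$ we have $\Psi(\lambda)=1+3y-2\lambda(1+y)$, whose root is $\sqrt2-1/2$. Hence $\Delta_1=(3\sqrt2-1)/2$, and the ratio is $7-4\sqrt2$. ∎

Replacing the value $0$ of $Y$ by a small positive number brings the ratio arbitrarily close to $7-4\sqrt2$. The constant is therefore also best possible for strictly positive service times.

**Remark 2.** It is essential that each sample needs a request. Take $X=x$ and $Y=1$. A sampler acting on its own achieves AoI $3/2$, whereas stop-and-wait gives $1+(x+1)/2$. This ratio is unbounded in $x$.

## V. The $N$-Packet System

We now ask how quickly the remaining gain disappears as more active requests are allowed.

**Theorem 3.** *Consider FCFS links and a controller with global knowledge. There are absolute constants $0<C_1<C_2$ such that, for every $N\ge1$,*

$$1+\frac{C_1}{N^2}\le\sup_{X,Y}\frac{\Delta_N}{\Delta_\infty}\le1+\frac{C_2}{N^2},$$

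*where the supremum is over the distributions in Section III.*

### A. Upper Bound

Theorem 2 covers $N<5$. For $N\ge5$, let $H=\lfloor N/5\rfloor$. Choose the time unit so that $\lambda_N=1$, and take $\lambda=1$.

By (5) and the triangle inequality in $L^2$, $\|\max(X,Y)\|_2\le2\lambda_0\le2$. Also $\lambda_1\ge1$, so $\Psi(1)\ge0$, and in particular $\mathbb E[(X+Y)^2]\ge1$. These facts give

$$\tfrac14\le\max(\mathbb E[X^2],v)\le4,\qquad\text{and}\qquad\sigma^2+v\ge1\ \text{ if }x<1.\tag{6}$$

Define

$$\omega=v+Hy^2,\qquad\zeta_k=\big((1-x-Z_k)^+\big)^2 .$$

By (3), $\zeta_k$ measures the cost of sending request $k$ too early.

**Lemma 4.** *There is an absolute constant $C_0\ge1$ such that, for all $\pi\in\Pi_\infty$ and $n\ge0$,*

$$\mathbb E\Big[\sum_{k<n}e_k\Big]\ge-64H^3,\qquad\text{where}\quad e_k=c_k+\frac{C_0}{H^2}\Big(2+\frac{\zeta_{k+1}}{\omega}\Big).$$

*Proof.* See Appendix B. ∎

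The proof follows $\pi$ until its queue reaches a random level. It then sends a few evenly spaced requests while the queue drains, and restarts. Most of the restart cost is offset by avoiding the stale updates that $\pi$ would have added to the queue.

To deduce the upper bound, let $M_n=\mathbb E[\sum_{k<n}c_k]$, and suppose first that $M_n<0$. Since $F\ge-1/2$, (2) gives $\sum_{k=1}^n\mathbb E[F(I_k)]\le1/2$. If $x<1$, then (3) and (6) give $\mathbb E[\zeta_k]\le2\mathbb E[F(I_k)]+v$. If $x\ge1$, then $\zeta_k=0$. In both cases, $\sum_{k=1}^n\mathbb E[\zeta_k]\le1+nv$. Since $v\le\omega$, Lemma 4 yields

$$M_n\ge-3C_0n/H^2-O(1),\tag{7}$$

where $O(1)$ does not depend on $n$. If $M_n\ge0$, then (7) is immediate.

Let $A_n=\mathbb E[\int_0^{B_n}\alpha(t)\,dt]=M_n+\mathbb E[B_n]$. The integral is at least $\sum_{k<n}Y_k^2/2$. By (2) with $\lambda=0$, it is also at least $\sum_{k=1}^nX_k^2/2$. Hence $A_n\ge n/8$ by (6), and (7) gives

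$$\mathbb E[B_n]\le(1+24C_0/H^2)A_n+O(1).$$

By Lemma 1, $\lambda_N=1\le(1+24C_0/H^2)\lambda_\infty$. Adding $y$ proves the upper bound in Theorem 3.

### B. Lower Bound

The following example completes the proof of Theorem 3.

**Lemma 5.** *Let $q=1/(64N)$ and $p=q^2/160$. If $X$ and $Y$ are Bernoulli with means $q$ and $p$, then $\Delta_N\ge(1+p/40)\Delta_\infty$.*

*Proof.* See Appendix C. ∎

Here an unrestricted controller responds to a long forward service by sending requests until one of them also has a long service. That request produces a sample exactly when the long forward service ends. This takes about $1/q$ requests, which the $N$-Packet system cannot hold.

## VI. Numerical Results

Table I evaluates (5) and Lemma 2. The last column is an upper bound on $\Delta_1/\Delta_{\mathrm M}$. It is exact in the first two rows, where back-to-back requests attain the lower bound. For equal exponential service times, no managed policy improves on Wait-1 by more than $15\%$.

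**Table I.** The lower bound and the optimal stop-and-wait AoI. All exponential variables have mean 1.

| $X$ | $Y$ | $y+\lambda_0$ | $\Delta_1$ | Ratio |
|---|---|---|---|---|
| $1$ | Bernoulli$(1/\sqrt2)$ | 1.207 | 1.621 | 1.343 |
| $1$ | $1$ | 1.500 | 2.000 | 1.333 |
| $1$ | Exponential | 1.903 | 2.249 | 1.181 |
| Exponential | $1$ | 1.903 | 2.250 | 1.182 |
| Exponential | Exponential | 2.119 | 2.491 | 1.176 |

## VII. Conclusions

For request-driven updating over two non-preemptive servers with i.i.d. service times, stop-and-wait loses at most a factor $7-4\sqrt2$ in average AoI, and this factor is attained. With FCFS links and global knowledge, the worst-case relative loss from $N$ active requests is of order $N^{-2}$.

Open problems include the exact constant for $N=2$, the dependence on $N$ when the controller observes only deliveries, and sharp bounds for nonlinear age penalties.

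## VIII. Appendix

### A. Proof of Lemma 3

Scale time so that $\lambda_0=1$. Put

$$\kappa=6-4\sqrt2\in(0.343,0.344),\qquad\phi=1+\kappa(1+y),\qquad b=\phi-x.$$

The claim is $\lambda_1\le\phi$, which is equivalent to $\Psi(\phi)\le0$.

*1) Consequences of (5).* We have $\|\max(X,Y)\|_2\le2$, so $x,y\le2$. Let $g(t)=((t-1)^+)^2$ and $s=\mathbb E[g(X)]\le1$. Jensen's inequality, applied conditionally on $Y$, gives

$$1=\mathbb E[\max(g(X),g(Y))]\ge\mathbb E[\max(s,g(Y))]\ge s+\mathbb E[(g(Y)-1)^+].$$

Therefore

$$\mathbb E[Y(Y-2)^+]\le1-s.\tag{8}$$

*2) The reverse link.* For $t\ge0$,

$$3\big((1-t)^+\big)^2+2t\le3+g(t).$$

This is clear for $t\le1$, and for $t\ge1$ it is $(t-2)^2\ge0$. Taking expectations gives $\mathbb E[((1-X)^+)^2]\le\frac23(2-x)$. Hence

$$\sigma^2=\mathbb E[(X-1)^2]-(x-1)^2\le s+\tfrac23(2-x)-(x-1)^2.\tag{9}$$

*3) The forward link.* If $b\ge0$, then for $t\ge0$,

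$$\big((t-b)^+\big)^2\le t(t-2)^++\tfrac12(2-b)^2t.$$

On $[0,2]$ this follows from convexity of the left side. For $t\ge2$ it follows from $(t-b)^2=t(t-2)+(2-2b)t+b^2$ and $b^2\le b^2t/2$. If $b<0$, the same expansion gives $(t-b)^2\le t(t-2)^++(2-2b)t+b^2$. In both cases, (8) implies

$$\mathbb E\big[\big((Y-b)^+\big)^2\big]\le1-s+(2-2b)y+b^2-(b^+)^2(1-y/2).\tag{10}$$

*4) Combining the bounds.* Add (9) and (10), and subtract $\phi^2$. The terms in $s$ cancel, leaving

$$\tfrac12\Psi(\phi)\le\frac{2-x}{3}+xy-\kappa(1+y)(x+y)-\frac{2-y}{4}(b^+)^2.$$

Since $2/\kappa=3+2\sqrt2$, we have $2y-\kappa(1+y)(2+y)=-\kappa(\sqrt2-y)^2$. The first three terms on the right therefore equal

$$-\kappa(\sqrt2-y)^2+(2-x)\big[\tfrac13+\kappa-(1-\kappa)y\big].$$

The bracket is at most $\mu:=2\kappa(1-0.95y)$, because $1/3\le\kappa\le1/2.9$. Thus

$$\tfrac12\Psi(\phi)\le-\kappa(\sqrt2-y)^2+(2-x)\mu-\frac{2-y}{4}(b^+)^2.\tag{11}$$

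If $\mu\le0$, every term in (11) is nonpositive.

Otherwise $y<1/0.95$. We use

$$2-x=1-\kappa-\kappa y+b,\qquad b\mu-\frac{2-y}{4}(b^+)^2\le\frac{\mu^2}{2-y},\qquad\frac{\mu}{2-y}\le\kappa(1-0.45y).$$

The last two terms in (11) then sum to at most

$$\mu(1-1.45\kappa y)\le2\kappa(1-0.95y)(1-0.49y)\le2\kappa(1-0.72y)^2\le\kappa(\sqrt2-y)^2.$$

Hence $\Psi(\phi)\le0$. ∎

### B. Proof of Lemma 4

Let $K=64H^3$. We use induction on $n$, the case $n=0$ being trivial. Fix $n\ge1$ and $\pi\in\Pi_\infty$, and assume the claim for all policies and all smaller horizons. Below, $C$ denotes absolute constants that do not depend on $C_0$.

Let $\mathcal G_k$ be generated by all randomization, $X_1,\dots,X_k$, and $Y_0,\dots,Y_{k-1}$. The variables $S_k$, $G_k$, and $W_k$ are $\mathcal G_k$-measurable.

*1) An initial backlog does not help.* We first show that every $(\mathcal G_k)$-stopping index $\chi$ with $1\le\chi\le n$ satisfies

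$$\mathbb E\Big[\sum_{k=\chi}^{n-1}e_k\,\Big|\,\mathcal G_\chi\Big]\ge-K.\tag{12}$$

If $W_k\ge1$, then $e_k\ge0$. We may therefore advance $\chi$ until $W_\chi<1$ or $\chi=n$. Only the case $\chi<n$ needs an argument.

Given $\mathcal G_\chi$, the rest of $\pi$ controls a system whose first update is held for a known time $w=W_\chi<1$. A controller in a system without this hold can reproduce the same request times. Indeed, with the same service times its deliveries occur no later, so it can reconstruct the held system causally.

Mark the system without the hold by primes. The recursion $W_{k+1}=(W_k+Y_k-I_{k+1})^+$ gives $0\le W_k-W_k'\le w$. Since $F$ decreases on $[0,1]$,

$$F(W_n)\ge F(W_n')+F(W_n-W_n')\ge F(W_n')+F(w).$$

By (2), $\sum c_k\ge\sum c_k'$ over $\chi\le k<n$. The $\zeta_k$ are unchanged, so the induction hypothesis gives (12).

*2) A block for the $N$-Packet system.* Call $j\in\{0,2H,4H,\dots\}$ a *marker* if $j+2H\le n$. Give each marker an independent level $L_j\in\{1,\dots,H\}$, included in $\mathcal G_0$, with

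$$\Pr(L_j=i)=p_i=\frac{i^2}{\sum_{l=1}^Hl^2}\le\frac{3i^2}{H^3}.$$

Marker $j$ *fires* if $S_{j+H+L_j}<D_j$. Let $U_j\in\mathcal G_j$ be the event that no marker before $j$ fires, and let $\mathcal T$ be the event that some marker fires. If $j$ is the first marker to fire, set $\tau=j+H+L_j$. On $\mathcal T^c$, set $\tau=n$.

On $\mathcal T^c$, the block follows $\pi$, except that request $n$ starts at $\max(S_n,D_{n-1})$. The block ends with update $n$.

Now suppose that $j$ is the first marker to fire and $L_j=i$. Put

$$m=\lceil i/200\rceil,\qquad b=\max(1,m\omega),\qquad d=b/x.$$

The block follows $\pi$ through request $\tau$, which we regard as the first of at most $m$ *probes*. Each further probe starts $d$ time units after the previous one reaches the sampler, provided that this start time precedes $D_{\tau-1}$. Once all these updates have been delivered, the block sends one closing request. It ends when that request reaches the sampler.

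This rule is causal. If marker $j-2H$ does not fire, then

$$S_j\ge D_{j-2H}.\tag{13}$$

Since $m\le H$, the block never has more than $5H\le N$ active requests. By (4) and $\lambda=\lambda_N$, its expected cost is nonnegative. Writing that cost as $\sum_{k<\tau}c_k+\Lambda$, where the $c_k$ are those of $\pi$, we have

$$\mathbb E\Big[\sum_{k<\tau}c_k\Big]\ge-\mathbb E[\Lambda].\tag{14}$$

*3) The extra cost when no marker fires.* Let $T=D_{n-1}-G_{n-1}$. On $\mathcal T^c$, the extra cost $\Lambda$ is zero unless request $n$ is delayed. In that case it is at most

$$\tfrac12\big[(T+X_n)^2-\max(T,X_n)^2\big]\le2TX_n.$$

By (13), $T$ is bounded by a sum of at most $4H$ forward service times. Hence $T^2\le4H\sum_{k<\tau}Y_k^2$ on $\mathcal T^c$. The variable $X_n$ is independent of $(T,\mathcal T)$, and $\{\tau>k\}\in\mathcal G_k$. Using $2xT\le4T\le K+4T^2/K$ and $v\le4$, we obtain

$$\mathbb E[\Lambda\mathbf 1_{\mathcal T^c}]\le K\Pr(\mathcal T^c)+\mathbb E[\tau]/H^2.\tag{15}$$

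*4) The extra cost when a marker fires.* Condition on the randomization, $X_1,\dots,X_{\tau-1}$, and $Y_0,\dots,Y_{\tau-1}$. These determine $D=D_{\tau-1}$ and $R=D-S_\tau$.

Let $h\le m$ be the number of probes, so that $h-1\le R/d$. Probe $r$ starts at $s_r$, reaches the sampler at $g_r$, and has service times $X_r',Y_r'$. Put $Q=\sum_{r\le m}Y_r'$. The updates of the probes $r<h$ are generated before $D$ and are served consecutively.

The cost $\Lambda$ is at most the integral of the block's age $\alpha$ from $B_\tau$ to the end of the block. This integral has three parts.

(a) While the updates of the probes are in service, the integral is at most $RQ+Q^2/2$. Its mean is at most $myR+(mv+m^2y^2)/2$.

(b) If $h\ge2$, the server may idle before update $h$. This contributes at most $(g_h-D)^+(d+X_h')$, and $(g_h-D)^+\le X_h'$. If $s_h<D-d$, the contribution is zero unless $X_h'>d$. It is therefore at most

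$$\sum_{r=2}^h\big[2X_r'^2+dX_r'\mathbf 1\{s_r\ge D-d\}\big].$$

At most one probe starts in $[D-d,D)$. Each $X_r'$ is independent of whether and when probe $r$ starts. The mean is thus at most $8R/d+xd$.

(c) The last probe's update spends a time $T'\le(D-g_h)^++Q$ in the system. If $h<m$, then $g_h\ge D-d$. If $h=m$, then $g_h\ge S_\tau+(m-1)d$. In both cases,

$$(D-g_h)^+\le d+(R-md)^+\le d+\frac{R^2}{4md}.$$

The closing request therefore has mean contribution

$$x\mathbb E[T']+\tfrac12\mathbb E[X^2]\le xd+\frac{xR^2}{4md}+xmy+2.$$

Add the three parts, and use $xd=b$, $x\le2$, and $xmy\le m^2y^2/2+2$. The conditional mean of $\Lambda$ is at most

$$m\Big(yR+\frac v2+my^2\Big)+2b+4+\frac{R^2}{mb}+\frac{8xR}{b}.\tag{16}$$

*5) The cost that $\pi$ pays by continuing.* Fix a marker $j$. For $1\le i\le H$, define

$$V_i=U_j\cap\{S_{j+H+i}<D_j\},\qquad\rho_i=(D_j-S_{j+H+i})^+,\qquad u_i=\mathbb E[(\omega+y\rho_i)\mathbf 1_{V_i}].$$

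The events $V_i$ and the numbers $u_i$ decrease with $i$. The level $L_j$ is independent of $U_j$ and the trajectory of $\pi$.

No update later than $j$ enters service before $D_j$. By causality, $(\mathbf 1_{V_i},\rho_i)$ is therefore independent of $(Y_k)_{k>j}$, and $V_i\in\mathcal G_{j+H+i-1}$. On $V_i$ with $L_j=i$, we have $R=\rho_i+\sum_{j<k<\tau}Y_k$. It follows that

$$\mathbb E\big[(yR+v/2+my^2)\mathbf 1_{V_i}\mid L_j=i\big]\le3u_i.\tag{17}$$

If $j$ is the first marker to fire, let $\chi$ be the largest $k\le j+2H$ with $S_k<D_j$. On $\mathcal T^c$, set $\chi=n$. The measurability just noted shows that $\chi$ is a stopping index and that $\mathcal T\in\mathcal G_\chi$.

For $\tau\le k<\chi$, we have $G_k<D_j\le B_\tau$. Thus $\alpha(t)\ge t-B_\tau$ on $[B_\tau,B_\chi)$, and the integral of $\alpha/2-1$ over this interval is at least $-1$. Consequently,

$$\sum_{k=\tau}^{\chi-1}c_k\ge-1+\frac12\sum_{k=\tau}^{\chi-1}\Big(W_kY_k+\frac{Y_k^2}{2}\Big).$$

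For $i<l\le H$, the index $k=j+H+l-1$ occurs in this sum exactly on $V_l$. On that event, $W_k\ge\rho_l+\sum_{j<r<k}Y_r$, and the last sum has at least $H$ terms. Hence

$$\mathbb E\Big[\mathbf 1_{V_i}\sum_{k=\tau}^{\chi-1}c_k\,\Big|\,L_j=i\Big]\ge\frac14\sum_{l>i}u_l-\Pr(V_i).\tag{18}$$

Let $P$ be the sum of the $Y_k$ with $k\ge0$ and $j-2H<k<j+2H$. By (13), $R\le P$ on $V_i$. Define the net cost

$$\Gamma_{j,i}=\mathbb E\Big[\mathbf 1_{V_i}\Big(\Lambda-\sum_{k=\tau}^{\chi-1}c_k\Big)\,\Big|\,L_j=i\Big].$$

Combining (16)–(18) with $2b+5\le7m\omega+7/b$ gives

$$\Gamma_{j,i}\le10mu_i-\frac14\sum_{l>i}u_l+\frac1b\,\mathbb E\Big[\Big(\frac{P^2}{m}+8xP+7\Big)\mathbf 1_{V_1}\Big].\tag{19}$$

*6) Bounding the last term in (19).* In this step, sums over $k$ run from $j+1$ to $j+H$. Let

$$\Xi=\sum_k(x-X_k),\qquad z_j=\mathbb E\Big[\mathbf 1_{U_j}\sum_k\zeta_k\Big],\qquad a_j=\Pr(U_{j-2H}),$$

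where $U_{-2H}$ is the sure event. The variables $P$ and $\Xi$ and the event $U_{j-2H}\supseteq V_1$ are mutually independent. Also $\mathbb E[P^2]\le16H\omega$ and $\mathbb E[\Xi^2]\le4H$.

On $V_1$, we have $\sum_kI_k\le D_j-G_j\le P$. This implies both $Hx\le P+\Xi$ and $H\le P+\Xi+\sum_k\sqrt{\zeta_k}$. Thus, on $V_1$,

$$xP\le\frac{P^2}{H}+\frac{P^2\Xi^2}{H^2}+\frac14,\qquad1\le\frac{3}{H^2}\Big(P^2+\Xi^2+H\sum_k\zeta_k\Big).$$

Taking expectations gives

$$\mathbb E[xP\mathbf 1_{V_1}]\le80\omega a_j+\tfrac14\Pr(V_1),\qquad\Pr(V_1)\le\frac{(48\omega+12)a_j+3z_j}{H}.$$

Since $b=\max(1,m\omega)$, $m\ge i/200$, and $i\le H$, the last term in (19) is at most

$$\frac Cb\Big[a_j\Big(\frac{H\omega}{m}+\omega+\frac1H\Big)+\frac{z_j}{H}\Big]\le C\Big[\frac{a_jH}{i^2}+\frac{z_j}{i\omega H}\Big].\tag{20}$$

*7) Averaging over the level.* Multiply the first two terms of (19) by $i^2$ and sum over $i$. The resulting coefficient of $u_i$ is

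$$10i^2\Big\lceil\frac{i}{200}\Big\rceil-\frac14\sum_{l<i}l^2\le\frac{i^3}{20}+10i^2-\frac{(i-1)^3}{12}.$$

This is negative once $i$ exceeds an absolute constant. With the weights $p_i$, these terms therefore contribute at most $Cu_1/H^3$. Since $\rho_1\le P$ on $V_1$, we have $u_1\le5\omega a_j\le40Ha_j$. Together with (20), this gives

$$\sum_ip_i\Gamma_{j,i}\le C\Big[\frac{a_j}{H}+\frac{z_j}{\omega H^2}\Big].$$

On $U_j$ we have $\tau>j+H$. Hence

$$\sum_ja_j\le2\sum_j\Pr(U_j)\le\frac{2\mathbb E[\tau]}{H},\qquad\sum_jz_j\le\mathbb E\Big[\sum_{k=1}^{\tau}\zeta_k\Big].$$

Summing over the markers, we obtain, for a sufficiently large absolute constant $C_0$,

$$\mathbb E\Big[\mathbf 1_{\mathcal T}\Big(\Lambda-\sum_{k=\tau}^{\chi-1}c_k\Big)\Big]\le\frac{C_0}{H^2}\,\mathbb E\Big[\sum_{k<\tau}\Big(1+\frac{\zeta_{k+1}}{\omega}\Big)\Big].\tag{21}$$

Equations (14), (15), and (21) give $\mathbb E[\sum_{k<\chi}e_k]\ge-K\Pr(\mathcal T^c)$. By (12), the terms with $k\ge\chi$ contribute at least $-K\Pr(\mathcal T)$. The total is at least $-K$, which completes the induction. ∎

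### C. Proof of Lemma 5

Put $f=\frac12(q(1-q)-\lambda^2)$. By (3), $\mathbb E[F(z+X)]\ge f$, with equality at $z=\lambda-q$. Choose $\lambda>0$ so that

$$(1-p)f+p\big(F(1)+q/5\big)=0.\tag{22}$$

The left side is positive at $\lambda^2=q(1-q)$ and negative at $\lambda^2=q$, so there is a solution between these values. It satisfies $q\le\lambda\le1/8$ and $-p\le f<0$.

*1) A policy with unlimited requests.* Consider the following block. If $Y_0=0$, wait $\lambda-q$ and send one request. The mean cost is $f$.

If $Y_0=1$, send requests at time $0$ until one has $X=1$. The number $L$ of requests before that one satisfies $\mathbb E[L]\le1/q$ and $\mathbb E[L^2]\le2/q^2$. The total forward service time $Q$ of their updates therefore satisfies $\mathbb E[Q^2]\le2p/q$. There are two cases:

- If $Q=0$, the sample generated at time $1$ does not wait. The block ends with cost $F(1)\ge0$.
- If $Q\ge1$, let the system empty and send a closing request. The block ends by time $Q+3$, with cost at most $(Q+3)^2/2\le8Q^2$.

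By (22), the mean cost of the block is at most

$$(1-p)f+p\big(F(1)+16p/q\big)=-pq/10.$$

Its mean length is at most $\lambda+4p\le2\lambda$. Thus (4) gives

$$\lambda_\infty\le\lambda-\frac{pq}{20\lambda}.\tag{23}$$

*2) A lower bound for the $N$-Packet system.* We show that $\lambda_N\ge\lambda$. Fix $\pi\in\Pi_N$ and divide the requests into episodes, starting from update $0$. An episode starting from update $k$ consists of requests $k+1,\dots,m$, and the next episode starts from update $m$. If $Y_k=0$, then $m=k+1$. If $Y_k=1$, then $m$ is the first index with $G_m\ge G_k+1$.

With $\mathcal G_k$ as in Appendix B, the event that an episode starts from $k$ belongs to $\mathcal G_k$. We bound the contribution of an episode to $\sum_r[F(I_r)+I_rW_r]$ in (2). If $Y_k=0$, its conditional mean is at least $f$.

Suppose that $Y_k=1$. Since $S_{k+N}\ge D_k\ge G_k+1$, the episode has at most $N$ requests. For each of them, let

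$$a_r=G_k+1-G_{r-1}\in(0,1],\qquad s_r=S_r-G_k=1-a_r+Z_r.$$

For $r<m$, we have $I_r=a_r-a_{r+1}$ and $W_r\ge a_{r+1}$. Hence $F(I_r)+I_rW_r\ge F(a_r)-F(a_{r+1})$. The contribution of the episode is therefore at least

$$F(1)+\sum_r\xi_r,\qquad\text{where}\quad\xi_r=\mathbf 1\{r=m\}\big(F(I_r)-F(a_r)\big).$$

Condition on the history up to the start of request $r$.

- If $s_r<1$, then $r=m$ exactly when $X_r=1$. In that case $I_r-a_r=s_r$ and $\xi_r\ge s_r(1/2-\lambda)$. The conditional mean of $\xi_r$ is at least $3qs_r/8$.
- If $s_r\ge1$ and $a_r\ge\lambda$, then $r=m$ and $Z_r\ge a_r$. The conditional mean is $F(Z_r)-F(a_r)+q(Z_r+1/2-\lambda)\ge q/2$.
- If $s_r\ge1$ and $a_r<\lambda$, then $r=m$ and $F(a_r)\le0$. The conditional mean is at least $f\ge-p$. This case occurs at most once in the episode.

Call request $r$ *late* if $s_r>1-\lambda$. The first late request has $a_r\ge\lambda$. Indeed, either it opens the episode, or its predecessor was not late and had zero service time. It therefore falls into one of the first two cases, and its conditional mean is at least $q/4$.

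An episode without a late request must contain a request with $X=1$, which has probability at most $Nq=1/64$. So $\sum_r\xi_r$ has conditional mean at least

$$\frac{63}{64}\cdot\frac q4-p\ge\frac q5.$$

By (22), the lower bound for each episode has nonnegative mean given $\mathcal G_k$.

For a finite horizon $n$, complete any unfinished episode by formally setting $Z_{n+1}=1$. The estimates above remain valid, and the added term $F(1+X_{n+1})$ is at most $2$. Hence (2) gives $\mathbb E[\sum_{k<n}c_k]\ge-3$ for every $n$, and $\lambda_N\ge\lambda$.

Finally, $\Delta_\infty\le p+\lambda\le2\lambda$ and $\lambda^2\le q$. Together with (23), this gives

$$\frac{\Delta_N-\Delta_\infty}{\Delta_\infty}\ge\frac{pq}{40\lambda^2}\ge\frac{p}{40}.\qquad∎$$
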